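# A Sharp Approximation Threshold for the Extended Shapley Value of Choquet Hierarchies over a Finite Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Labreuche and Fossier explain hierarchical multi-criteria models with an extended Shapley value. Its cost is exponential, and they leave open how far it can be reduced for Choquet integrals. We study models built from any fixed finite set of Choquet integrals with rational capacities. Sets made only of weighted sums, or only of min–max functions, are easy. For every other set, exact computation is #P-hard, and we determine the approximation threshold. There is an explicit $\kappa\in[1,\infty]$ such that the influence of an attribute at depth $t$ can be approximated in polynomial time within a factor $(1+\varepsilon)\kappa^t$, whereas a factor $\rho^t$ is NP-hard for every $1\le\rho<\kappa$. We have $\kappa>1$ exactly when the set mixes complementarity with redundancy. In that case the two most influential attributes can still be found, up to a factor $1+\varepsilon$, but finding three is NP-hard within any constant factor.

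## 1 Introduction

In Multi-Criteria Decision Aiding (MCDA), a score is often produced by a tree of small aggregation functions. Labreuche and Fossier [2018] explain the difference between two scores by giving each attribute $i$ an *influence index* $I_i$. If the ancestors of $i$ in the tree $T$ have $d_1,\dots,d_t$ children, their formula uses

$$C(i,T)=2\prod_{l=1}^t2^{d_l-1}$$

evaluations of the model. They propose, as future work, to lower this cost when the aggregation functions are Choquet integrals.

**Example 1** *Two nodes of their maritime patrol model are*

$$H_9(a,b)=0.2a+0.2b+0.6\,(a\vee b),\qquad H_{10}(a,b,c)=\tfrac13\big(a\vee b+a\wedge c+b\wedge c\big).$$

*The maximum $\vee$ expresses redundancy between criteria, and the minimum $\wedge$ expresses complementarity. We will see that the index of large trees built from $H_9$ is hard to compute but easy to approximate. For trees built from $H_{10}$, it is hard to approximate within any factor $\rho^t$.* ■

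A user may ask three things of an explanation system.

**Q1 (Magnitude):** Roughly how large is the influence of this attribute?

**Q2 (Value):** What is it exactly?

**Q3 (Selection):** Which $K$ attributes should be displayed?

We fix a finite set of rational Choquet integrals, called a *basis*. All three questions are easy if the basis contains only weighted sums or only min–max functions. For every other basis, our contributions are the following.

- The best polynomial-time approximation factor for **Q1** grows with the depth at an explicit exponential rate $\kappa$, unless P = NP. The lower bound holds for Yes/No attributes (Sect. 4 and 5).
- Question **Q2** is #P-hard. Up to polynomial factors, the cost $C(i,T)$ can be lowered to its square root. Under the Exponential Time Hypothesis (ETH), it cannot be lowered to an arbitrarily small power (Sect. 6).
- Question **Q3** can be answered within a factor $1+\varepsilon$ if $K\le2$ or $\kappa=1$. Otherwise it is NP-hard within any constant factor (Sect. 7).

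## 2 Model and Notations

### 2.1 Choquet Models

A *capacity* $\mu$ on a finite set of at least two arguments is a monotone set function, equal to $0$ on the empty set and to $1$ on the full set. For $j\notin A$, put $\partial_j\mu(A)=\mu(A\cup\{j\})-\mu(A)$. When $a_{\sigma(1)}\ge a_{\sigma(2)}\ge\cdots$, the Choquet integral is

$$H_\mu(a)=\sum_h a_{\sigma(h)}\,\partial_{\sigma(h)}\mu\big(\{\sigma(1),\dots,\sigma(h-1)\}\big).\tag{1}$$

It is nondecreasing, idempotent and 1-Lipschitz for the maximum norm. Trees of Choquet integrals inherit these properties. As a function of $a_j=z$ alone, $H_\mu$ is piecewise linear, with right slope

$$\partial_j\mu(\{k\ne j:a_k>z\}).\tag{2}$$

The capacity is *supermodular* (pure complementarity) if every $\partial_j\mu$ is nondecreasing for inclusion. It is *submodular* (pure redundancy) if every $\partial_j\mu$ is nonincreasing.

A *basis* $\mathcal B$ is a nonempty finite set of rational capacities, and $d$ denotes their largest arity. The basis is

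- *trivial* if its members are all additive (weighted sums) or all $\{0,1\}$-valued (min–max functions);
- *mixed* if its members are neither all supermodular nor all submodular.

A *$\mathcal B$-model* $U$ is a rooted tree $T$ with $n$ leaves, the attributes, and a function $H_\mu$ with $\mu\in\mathcal B$ at every other node. We identify an alternative with its vector of utilities in $[0,1]^n$.

### 2.2 Influence Index

Let $x,y$ be two alternatives. The *hybrid* $(y_S,x_{-S})$ agrees with $y$ on $S$ and with $x$ elsewhere. Order the children of each node uniformly and independently at random. This yields an ordering $\pi$ of the leaves, uniform among those that keep every subtree consecutive. If $S$ is the set of leaves preceding $i$, let

$$\delta_\pi(i)=U(y_{S\cup\{i\}},x_{-(S\cup\{i\})})-U(y_S,x_{-S}).$$

The index of [Labreuche and Fossier, 2018] is $I_i=\mathbb E\,\delta_\pi(i)$. By monotonicity, $\delta_\pi(i)$ is zero or has the sign of $y_i-x_i$. Hence

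$$|I_i|=\mathbb E\,|\delta_\pi(i)|.\tag{3}$$

Let $t$ be the depth of $i$, and number its ancestors $1,\dots,t$ upwards. Let $f_l(z)$ be the value of ancestor $l$ when its child on the path has value $z$, the earlier children have their values at $y$, and the later ones have their values at $x$. The random maps $f_l$ are independent, and $f_l$ has at most $2^{d_l-1}$ realizations. With $F=f_t\circ\dots\circ f_1$, we have

$$I_i=\mathbb E\,[F(y_i)-F(x_i)].\tag{4}$$

For a starting value $z$, we write $z_0=z$ and $z_l=f_l(z_{l-1})$.

### 2.3 Complexity Conventions

The basis is fixed, and constants may depend on it. The input is a $\mathcal B$-model, two rational alternatives and, where relevant, a leaf $i$. An *$r$-approximation* is a number $\hat I$ with $\hat I\le|I_i|\le r\hat I$. Throughout, $\varepsilon\in(0,1]$ is rational, and *fully polynomial* means deterministic and polynomial in the input size and $1/\varepsilon$.

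Given positive integers $w_1,\dots,w_m,W$, Subset Sum asks whether $w(S):=\sum_{l\in S}w_l=W$ for some $S$. We use three known facts.

- Subset Sum is NP-hard when all numbers are at most $4^m$, by the textbook reduction from 3-SAT.
- Under ETH, there is $\delta_0>0$ such that these instances cannot be solved in time $O(2^{\delta_0m})$. This follows from the same reduction and sparsification [Impagliazzo *et al.*, 2001].
- For unrestricted binary inputs, counting the sets with $w(S)\le W$ is #P-hard (see [Dyer and Frieze, 1988]).

We call a task *ETH-hard* if, under ETH, there is $\delta>0$ such that it cannot be done in time $C(i,T)^\delta$ times a polynomial in the input size.

## 3 Related Works

The index extends the value of Owen [1977] and coincides with the value for level structures of Winter [1989]. Labreuche and Fossier [2018] obtain closed forms for 2-additive Choquet integrals when the tree is flat, and when $x,y$ are the worst and best alternatives. The closest later work is [Labreuche, 2022], which gives a formula for flat Choquet models and an exact pruning algorithm for hierarchical ones. We know of no earlier complexity classification or approximation threshold for these models.

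**Hardness of Values.** In weighted voting games, the Shapley value is #P-hard [Deng and Papadimitriou, 1994], and deciding whether it is positive is NP-complete [Matsui and Matsui, 2001]. Hardness is also known for bankruptcy games [Aziz, 2013; Yamazaki and Matsui, 2025]. Our use of subset sums comes from this line of work. Arenas *et al.* [2023] prove inapproximability of SHAP scores for Boolean formulas. In our setting the aggregation functions are prescribed. They may all be strictly increasing, in which case testing $I_i=0$ is trivial and cannot be the source of inapproximability.

**Algorithms.** The Shapley value of monotone supermodular games has a randomized approximation scheme [Liben-Nowell *et al.*, 2012]. Lemma 3 below adapts the rounding of monotone dynamic programs [Gopalan *et al.*, 2011; Halman *et al.*, 2014]. The exact algorithm of Sect. 6 uses the meet-in-the-middle idea of Horowitz and Sahni [1974].

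## 4 Expression of the Threshold

### 4.1 Slope Profiles

By (4), the influence is an integral of the expected slope of $F$. The difficult situation is a slope that is large in a narrow window and small on both sides. We therefore record the slopes that one node can have below, inside and above a window.

A *profile* of $\mathcal B$ is a triple

$$p=(p_-,p_0,p_+)=\big(\partial_j\mu(A_-),\partial_j\mu(A_0),\partial_j\mu(A_+)\big)$$

with $\mu\in\mathcal B$, $A_-\supseteq A_0\supseteq A_+$, $j\notin A_-$ and $p_0>0$. Define

$$\kappa=\min_{\lambda\in[0,1]}\ \max_p\ \frac{p_0}{p_-^{\lambda}\,p_+^{1-\lambda}},\tag{5}$$

with $0^0=1$ and $p_0/0=\infty$. The minimum is attained: the maximum is continuous in $\lambda$ if no profile has a zero entry, and is otherwise finite for at most one $\lambda$. Constant profiles give $\kappa\ge1$.

**Theorem 1** *Let $\mathcal B$ be a nontrivial basis, and let $t$ be the depth of the leaf $i$.*

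*(i) If $\kappa<\infty$, a $(1+\varepsilon)\kappa^t$-approximation can be computed in fully polynomial time.*

*(ii) For every constant $\rho$ with $1\le\rho<\kappa$, computing a $\rho^t$-approximation is NP-hard and ETH-hard. This holds even when $x,y\in\{0,1\}^n$ and $x\le y$.*

**Example 2 (Ex. 1 cont.)** *The nonconstant profiles of $H_9$ are $(0.2,0.8,0.8)$ and $(0.2,0.2,0.8)$. Taking $\lambda=0$ gives $\kappa=1$.*

*Now add to the basis the function obtained from $H_9$ by replacing $\vee$ with $\wedge$. Then $\kappa=\min_\lambda\max(4^\lambda,4^{1-\lambda})=2$. A factor $(1+\varepsilon)2^t$ is achievable, and $1.99^t$ is NP-hard.*

*The function $H_{10}$ has the profiles $(0,\frac13,\frac13)$ and $(\frac13,\frac13,0)$. Hence $\kappa=\infty$ for every basis containing it.* ■

The next lemma identifies the bases for which part (i) is an approximation scheme.

**Lemma 1** *We have $\kappa>1$ if and only if $\mathcal B$ is mixed.*

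*Proof.* If all members are supermodular, $\lambda=1$ gives $\kappa=1$. If all are submodular, take $\lambda=0$.

Conversely, suppose $\kappa=1$ is attained at $\lambda$. If $\lambda>0$, the profiles with $A_0=A_+$ satisfy $p_0\le p_-$, so all members are supermodular. If $\lambda=0$, all profiles satisfy $p_0\le p_+$, so all members are submodular. ■

For a sequence of profiles, let $(P_-,P_0,P_+)$ be their componentwise product. The lower bound uses the following dual form of (5).

**Lemma 2** *If $1\le\rho<\kappa$, some sequence of $q\ge1$ profiles satisfies $P_0\ge\rho^q\max(P_-,P_+)$.*

*Proof.* If some profile has $p_-=0$ and some has $p_+=0$, take one of each.

Suppose some profile has $p_-=0$ and none has $p_+=0$. Only $\lambda=0$ gives a finite value, so $\kappa=\max_pp_0/p_+$. Take one profile with $p_-=0$ and $q-1$ copies of a maximizer. Then $P_-=0$, and $P_0/P_+$ is a positive constant times $\kappa^{q-1}$. This exceeds $\rho^q$ for large $q$. The opposite case is symmetric.

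If no entry vanishes, $\ln\kappa$ is the value of a finite zero-sum game. One player chooses $p$, the other chooses a sign, and the payoff is $\ln(p_0/p_\pm)$. By the minimax theorem, some distribution on profiles gives both payoffs a mean of at least $\ln\kappa$. A nearby rational distribution keeps both means above $\ln\rho$. Clearing denominators gives the sequence. ■

### 4.2 Reaching the Threshold

All functions in the next lemma map $[0,1]$ to $[0,1]$ and are given by lists of pieces with rational data. A step of a step function may be a single point.

**Lemma 3** *Let $(f_l,s_l)$, $1\le l\le t$, be independent random pairs with explicitly listed rational distributions. Suppose that each $f_l$ is continuous, nondecreasing and piecewise linear. Suppose that the $s_l$ and a fixed $\psi$ are step functions, all nondecreasing or all nonincreasing. Put*

$$G(z)=\mathbb E\Big[\psi(z_t)\prod_{l=1}^ts_l(z_{l-1})\Big].$$

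*A step function $\tilde G$ with $\tilde G\le G\le(1+\varepsilon)\tilde G$ can be computed in fully polynomial time.*

*Proof.* We have $G=G_0$, where $G_t=\psi$ and $G_{l-1}=\mathbb E[s_l\cdot(G_l\circ f_l)]$. Run this recursion, rounding positive values down to an integer power of $1+\varepsilon/(2t)$ after each stage. The total loss is at most $(1+\varepsilon/(2t))^t\le1+\varepsilon$.

Every computed function is monotone. If $\xi$ is the least positive probability or step value in the input, its positive values lie in $[\xi^{2t+1}/2,1]$. Each rounded function therefore has $O(t^2\varepsilon^{-1}\log(2/\xi))$ steps.

Each new breakpoint is an input breakpoint, or the preimage of an earlier breakpoint under an affine piece of $f_l$. Its bit length thus grows by an additive polynomial amount at each stage. ■

*Proof of Theorem 1(i).* Let $s_l$ be the slope (2) of $f_l$, and set

$$s_l^-(z)=\min_{0\le z'\le z}s_l(z'),\qquad s_l^+(z)=\min_{z\le z'\le1}s_l(z').$$

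The first function is nonincreasing and the second is nondecreasing. The set in (2) shrinks as $z$ grows. Hence $(s_l^-(z),s_l(z),s_l^+(z))$ is a profile whenever $s_l(z)>0$. For an optimal $\lambda$ in (5), it follows that

$$s_l^\pm\le s_l\le\kappa\,(s_l^-)^\lambda(s_l^+)^{1-\lambda}.$$

Let $Q(z)=\prod_ls_l(z_{l-1})$ and $Q^\pm(z)=\prod_ls_l^\pm(z_{l-1})$. Multiplying over $l$ and using the weighted AM–GM inequality gives

$$Q^\pm\le Q\le\kappa^t\big(\lambda Q^-+(1-\lambda)Q^+\big).$$

Outside a finite set, $Q$ is the derivative of $F$. Let $J^\pm$ be the integral of $\mathbb E\,Q^\pm$ over the interval between $x_i$ and $y_i$. By (4),

$$\max(J^-,J^+)\le|I_i|\le\kappa^t\max(J^-,J^+).$$

Lemma 3 with $\psi=1$ approximates $\mathbb E\,Q^-$ and $\mathbb E\,Q^+$ by step functions. We integrate them and return the larger result. ■

## 5 Construction of Hard Models

Let $\mathcal B$ be nontrivial. Some $\nu\in\mathcal B$ takes a value in $(0,1)$ on some set. Number the arguments of $\nu$ so that this set is an initial segment, and put

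$$g_h=\nu(\{1,\dots,h\})-\nu(\{1,\dots,h-1\}).$$

These increments sum to $1$, and $\bar g=\max_hg_h<1$. So there are $j<k$ with $\alpha=g_j>0$ and $\beta=g_k>0$. Let $\gamma=\min(\alpha,\beta)$.

An *adder with separator $\tau$* is a node $H_\nu$ whose arguments are set to $1$ before $j$, to $\tau$ strictly between $j$ and $k$, and to $0$ after $k$. Such constants are leaves on which $x$ and $y$ agree. By (1), the adder computes

$$\text{a nonnegative constant}+\alpha a_j+\beta a_k\qquad\text{whenever }a_j\ge\tau\ge a_k.\tag{6}$$

### 5.1 Building a Window

**Lemma 4** *Let $e_0=1,e_1,\dots,e_m$ and $\theta$ be integers, with $m\ge1$, and let a sequence of $q$ profiles be given. Put*

$$\eta=\frac{\gamma^{2m}}{4\,(1+|\theta|+\sum_l|e_l|)}.$$

*Let $\Phi$ be continuous, with slope $P_-$ below $\theta$, slope $P_0$ on $[\theta,\theta+1]$ and slope $P_+$ above. One can build in polynomial time a $\mathcal B$-model and alternatives $x,y$, differing only on leaves $0,\dots,m$, such that:*

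*(a) $U(y_S,x_{-S})=\mathrm{const}+\eta\,\Phi(e(S))$ for all $S\subseteq\{0,\dots,m\}$;*

*(b) leaf $0$ has depth $m+q$, and leaf $l\ge1$ is a child of its $l$-th ancestor;*

*(c) $y_l-x_l$ has the sign of $e_l$, $|y_l-x_l|\le\frac14$, and $y_0-x_0\ge\eta$;*

*(d) every realization of the map $F$ of leaf $0$ is affine on $[x_0,y_0]$.*

*Proof.* Stack $m$ adders with separator $\tau=\alpha^m/2$ above leaf $0$. The path enters each through argument $j$, and leaf $l$ is argument $k$ of the $l$-th adder. Set

$$x_0=\frac12,\quad y_0=\frac12+\frac{\eta}{\alpha^m},\qquad x_l=\frac\tau2,\quad y_l=\frac\tau2+\frac{\eta\,e_l}{\alpha^{m-l}\beta}\quad(l\ge1).$$

Each difference $|y_l-x_l|$ is at most $\gamma^m/4\le\tau/2$. This gives (c) and keeps leaves $1,\dots,m$ in $[0,\tau]$. By induction, the path enters adder $l$ with a value of at least $\alpha^{l-1}/2\ge\tau$. So (6) always applies, and the last adder outputs $c+\eta\,e(S)$, where $c$ is its value at $x$.

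We have $c\ge\alpha^m/2$. Also $c\le1-\alpha^m/2$, because raising leaf $0$ to $1$ would add $\alpha^m/2$ to the output. Hence the window $[c+\eta\theta,\ c+\eta(\theta+1)]$ lies in $[0,1]$.

Now add one node on top for each profile. Let $[a,b]$ be the current window, and let the profile come from a capacity $\mu$, an argument $j'$ and sets $A_-\supseteq A_0\supseteq A_+$. The path enters $H_\mu$ through $j'$. The other arguments are constants: $1$ on $A_+$, $b$ on $A_0\setminus A_+$, $a$ on $A_-\setminus A_0$, and $0$ elsewhere.

By (2), this node has slopes $p_-,p_0,p_+$ below, inside and above the window. Take the image of $[a,b]$ as the next window. It has positive length since $p_0>0$, and the common denominator of its endpoints grows by at most a constant factor.

Each node maps the three closed regions into the corresponding regions of the next node. The composition therefore has slopes $P_-,P_0,P_+$, which proves (a). Property (b) holds by construction. For (d), moving leaf $0$ from $x_0$ to $y_0$ moves the argument of $\Phi$ affinely between two consecutive integers. ■

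By (b), each of the leaves $1,\dots,m$ precedes leaf $0$ independently with probability $\frac12$. Thus, for a uniform $S\subseteq\{1,\dots,m\}$,

$$I_0=\eta\big(P_-\Pr[e(S)<\theta]+P_0\Pr[e(S)=\theta]+P_+\Pr[e(S)>\theta]\big).\tag{7}$$

### 5.2 Reduction to Yes/No Attributes

The rational utilities used above can be generated by the hierarchy itself.

**Lemma 5** *Take an instance from Lemma 4 with all $e_l\ge0$, and a rational $\zeta>0$ written in binary. One can build in polynomial time a $\mathcal B$-model, alternatives $x'\le y'$ with values in $\{0,1\}$, a leaf $0'$ and a rational $\omega>0$ such that*

$$|I_{0'}/\omega-I_0|\le\zeta.$$

*The depth of $0'$ is $m+q+L$, where $L$ is the least integer with $\bar g^L\le\eta/2$.*

*Proof.* Consider the complete tree of height $h$ with $H_\nu$ at every internal node, and order its leaves lexicographically. The *mass* of a leaf is the product of the increments of $\nu$ along its path. The masses sum to $1$, and each is at most $\bar g^h$.

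Set a prefix of the leaves to $1$ and the others to $0$. The root value is then the total mass of the prefix. This follows from (1) by induction, since the children of every node have values $(1,\dots,1,z,0,\dots,0)$. The longest prefix whose mass is at most a given number is found by descending one path.

Two prefixes define two alternatives on this tree. Contract to a leaf each maximal subtree on which both alternatives are constant. By idempotence, the two root values are unchanged. At most two internal nodes remain per level, so the contracted tree has size $O(h)$ and can be built directly.

First replace leaf $0$ by such a tree with $h=L$. Use the longest prefix of mass at most $x_0+\eta/2$, and its extension by the next leaf, which we call $0'$. Their masses satisfy $x_0\le a<b\le x_0+\eta\le y_0$. Within this tree, the alternatives differ only on $0'$, which stays at depth $L$. By (d), its influence is $\omega I_0$, with $\omega=(b-a)/(y_0-x_0)$.

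Then replace every other original leaf $u$ by such a tree, with $h$ the least integer such that $\bar g^h\le\omega\zeta/2$. Use the longest prefixes of mass at most $x_u$ and at most $y_u$. In (4), each of these trees is evaluated entirely at $x'$ or entirely at $y'$. By the Lipschitz property, each value of $F$ changes by at most $\omega\zeta/2$. ■

### 5.3 Proof of Theorem 1(ii)

Increasing $\rho$ if needed, take rationals $\rho<\rho'<\kappa$. Lemma 2 applied to $\rho'$ gives a fixed block of $q_0$ profiles.

Consider a Subset Sum instance with numbers at most $4^m$. Put $e_l=w_l$ and $\theta=W$. Then $\eta=2^{-O(m)}$ and $L=O(m)$, and neither depends on the profiles. Repeat the block up to length $q$, the least multiple of $q_0$ with

$$(\rho'/\rho)^q\ge8\cdot2^m\rho^{m+L}.$$

Put $t=m+q+L$, so that $t=O(m)$, and let $Y=\eta2^{-m}P_0$. Apply Lemma 4. By (7), $I_0\ge Y$ if there is a solution. Otherwise

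$$I_0\le\eta\max(P_-,P_+)\le\eta P_0(\rho')^{-q}\le\frac{Y}{8\rho^t}.$$

Apply Lemma 5 with $\zeta=Y/(8\rho^t)$. Leaf $0'$ has depth $t$. Any $\rho^t$-approximation of its influence is at least $7\omega Y/(8\rho^t)$ if there is a solution, and at most $2\omega Y/(8\rho^t)$ otherwise. It therefore decides Subset Sum.

The reduction is polynomial, and the resulting tree satisfies $C(0',T)\le2^{dt}=2^{O(m)}$. This proves both NP-hardness and ETH-hardness. ■

## 6 Complexity of Exact Computation

We turn to **Q2**. Here one kind of interaction is enough to cause hardness.

**Theorem 2** *Let $\mathcal B$ be a basis.*

*(i) If $\mathcal B$ is trivial, $I_i$ can be computed in polynomial time.*

*(ii) Otherwise, computing $I_i$ is #P-hard and ETH-hard, even when $x,y\in\{0,1\}^n$ and $x\le y$.*

*(iii) In all cases, $I_i$ can be computed in time $\sqrt{C(i,T)}$ times a polynomial in the input size.*

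*Proof.* (i) For weighted sums, $I_i$ is $y_i-x_i$ times the product of the weights along the path. For $\{0,1\}$-valued capacities, (1) returns one of its arguments. Each $z_l$ in (4) is then one of the $2n$ input utilities, and its distribution can be propagated up the path.

(ii) Some $\mu\in\mathcal B$ is not additive, so $\partial_{j'}\mu(A)\ne\partial_{j'}\mu(\varnothing)$ for some $j'\notin A$. Take $A_-=A$ and $A_+=\varnothing$, and let $A_0$ be whichever of the two gives the larger slope. The resulting profile has $p_-\ne p_+$ and $p_0\in\{p_-,p_+\}$.

Apply Lemma 4 with this single profile and $e_l=w_l$. Take $\theta=W$ if $p_0=p_-$, and $\theta=W+1$ otherwise. Equation (7) becomes

$$I_0=\eta\Big(p_++(p_--p_+)\,2^{-m}\,\big|\{S:w(S)\le W\}\big|\Big).$$

After Lemma 5 with $\zeta=\eta2^{-m}|p_--p_+|/3$, the count is recovered by rounding. This proves #P-hardness. The counts for $W$ and $W-1$ decide Subset Sum, and the depth is $O(m)$ when the numbers are at most $4^m$. This proves ETH-hardness.

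(iii) Write $C=C(i,T)$, and let $h\le t$ be maximal with $\prod_{l\le h}2^{d_l-1}\le\sqrt C$. Then $\prod_{l>h}2^{d_l-1}\le2^d\sqrt C$. For $z\in\{x_i,y_i\}$, list and sort the realizations of $z_h$. Store the prefix sums of their probabilities, and of their probabilities times their values.

Now enumerate the realizations of $f_t\circ\dots\circ f_{h+1}$. Each has at most $dt$ breakpoints, since by monotonicity every breakpoint of a factor creates at most one in the composition. The contribution of an affine piece to the expectation over $z_h$ is obtained from the prefix sums by two binary searches. Summing these contributions with their probabilities gives $\mathbb E F(z)$, and (4) gives $I_i$. ■

**Example 3 (Ex. 1 cont.)** *For trees built from $H_9$, Theorem 3 of [Labreuche and Fossier, 2018] gives a product formula when $x=(0,\dots,0)$ and $y=(1,\dots,1)$. By Theorem 2, no polynomial-time formula covers all Yes/No alternatives $x\le y$, unless every function in #P is computable in polynomial time.* ■

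## 7 How Many Attributes Can Be Displayed?

An explanation usually shows only the attributes of largest influence [Klein, 1994; Carenini and Moore, 2006]. Call a set $R$ of $K\le n$ leaves an *$r$-explanation* if

$$|I_v|\le r\,|I_u|\qquad\text{for all leaves }u\in R,\ v\notin R.$$

**Theorem 3** *Let $\mathcal B$ be a basis.*

*(i) If $K\le2$, or if $\mathcal B$ is trivial or not mixed, a $(1+\varepsilon)$-explanation of size $K$ can be found in fully polynomial time.*

*(ii) If $\mathcal B$ is nontrivial and mixed, then for all constants $K\ge3$ and $r\ge1$, finding an $r$-explanation of size $K$ is NP-hard.*

### 7.1 Case of Two Attributes

*Proof of Theorem 3(i).* Trivial bases are covered by Theorem 2(i), and the other non-mixed bases by Lemma 1 and Theorem 1(i). It remains to treat $K\le2$.

Let $R$ contain at most one leaf, let $i\notin R$, and put $M_R=\max_{v\notin R}|I_v|$. We show that $I_i$ can be estimated within $\varepsilon M_R/4$.

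If $R=\varnothing$, consider the sure event and put $c=U(x)$. If $R=\{u\}$, consider two events: $u$ follows $i$, with $c=U(x)$, and $u$ precedes $i$, with $c=U(y)$. Conditioning on either event changes only the order at the lowest common ancestor of $i$ and $u$. The maps $f_l$ therefore remain independent, with computable distributions.

On each event and for $z\in\{x_i,y_i\}$, the difference $F(z)-c$ telescopes along a prefix or a suffix of $\pi$ that avoids $R$. Hence

$$|F(z)-c|\le\sum_{v\notin R}|\delta_\pi(v)|.\tag{8}$$

We approximate the conditional means of $(F(z)-c)_+$ and $(c-F(z))_+$ separately. All values of $F(z)$ and $c$ are multiples of $1/N$, for a computable integer $N$ of polynomial bit length. Each of the two monotone terminal functions can thus be replaced by a step function with polynomially many steps: values below $1/N$ become zero, and the others are rounded geometrically. Lemma 3 with $s_l=1$ then gives both means with any prescribed relative error $\varepsilon'$.

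Combine these estimates according to (4), where $c$ cancels. By (8) and (3), the total error is at most

$$2\varepsilon'\sum_{v\notin R}|I_v|\le2n\varepsilon'M_R.$$

Taking $\varepsilon'=\varepsilon/(8n)$ gives the announced accuracy.

A leaf outside $R$ with the largest absolute estimate therefore has absolute influence at least $(1-\varepsilon/2)M_R\ge M_R/(1+\varepsilon)$. Select a first leaf $u$ with $R=\varnothing$ and, if $K=2$, a second one with $R=\{u\}$. ■

### 7.2 Case of Three or More Attributes

The preceding argument fails when two selected leaves lie on opposite sides of $i$. We exploit this with two attributes whose effects cancel. Leaves outside their subtree see them switch together, whereas a leaf inside it can see one switch without the other.

*Proof of Theorem 3(ii).* We may take $r$ to be an integer. Given a Subset Sum instance, put $D=1+\sum_lw_l$. Apply Lemma 4, with $m+2$ in place of $m$, to

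$$e=(1,\ D,\ -D,\ w_1,\dots,w_m),\qquad\theta=D+W.$$

By Lemmas 1 and 2, we can choose polynomially many profiles so that $Y=2^{-m-2}P_0$ satisfies

$$D\max(P_-,P_+)\le\frac{Y}{4r^2}.$$

Since $0\le w(S)<D$ for all $S$, a set of predecessors of leaf $0$ has sum $\theta$ exactly when it contains leaf $1$, omits leaf $2$, and encodes a solution. By (7),

$$I_0\ge\eta Y\ \text{ if there is a solution},\qquad I_0\le\frac{\eta Y}{4r^2}\ \text{ otherwise}.$$

For a leaf carrying some $w_l$, the leaves $0,1,2$ all precede it or all follow it, and $e_0+e_1+e_2=1$. The sums just before and just after its switch lie in $[0,D]$, below the window. Its influence is thus $\eta w_lP_-\le\eta Y/(4r^2)$. Constant leaves have influence zero.

We now add $K$ *reference* leaves, one at a time, keeping all $|y_v-x_v|\le\frac13$. The values of the current root on hybrids lie in $[U(x\wedge y),U(x\vee y)]$. This interval has length at most $\frac13$, so one of the following applies.

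- It lies in $[\frac13,1]$. Make the root argument $j$ of a new adder with separator $\frac13$. The new leaf is argument $k$ and moves from $0$ to $\xi$.
- It lies in $[0,\frac23]$. Make the root argument $k$ of a new adder with separator $\frac23$. The new leaf is argument $j$ and moves from $\frac23$ to $\frac23+\xi$.

By (6), the new model is affine in the old root and the new leaf, with coefficients $g,g'\in\{\alpha,\beta\}$ respectively. All old influences are multiplied by $g$, so the bounds above persist once $\eta$ is replaced by $g\eta$. With this new $\eta$, take $\xi=\eta Y/(2rg')$. It is at most $\frac18$, because $\eta\le\gamma/4$ and $Y\le1$. At the end, every reference leaf has influence exactly $\eta Y/(2r)$.

Let $R$ be an $r$-explanation of size $K$.

Suppose there is a solution and $0\notin R$. As $K\ge3$, the set $R$ contains a leaf $u\notin\{0,1,2\}$. Then $r|I_u|\le\eta Y/2<I_0$, a contradiction.

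Suppose there is no solution and $0\in R$. Some reference leaf is then outside $R$, and its influence $\eta Y/(2r)$ exceeds $rI_0$. This is again a contradiction.

Thus $0\in R$ if and only if the instance has a solution. ■

## 8 Conclusion and Perspectives

We have determined, for each finite basis of rational Choquet integrals, whether the extended Shapley value can be computed in polynomial time, assuming P ≠ NP. When it cannot, formula (5) gives the exact exponential rate at which it can be approximated. For nontrivial bases, interaction makes the exact value hard. Mixing complementarity with redundancy also makes its magnitude hard, as well as the choice of a third attribute to display.

These are worst-case results. The hard trees are deep and the decisive influences are exponentially small. This is consistent with the good running times reported on shallow trees, and with additive approximation by sampling.

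Two questions remain. Under ETH, the best exponent of $C(i,T)$ for exact computation over a nontrivial basis lies in $(0,\frac12]$, and we do not determine it. Also, Theorem 3(ii) uses rational utilities and alternatives that do not dominate each other. We do not know whether it holds for Yes/No attributes with $x\le y$.
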